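# Save It for Later: Fair and Efficient Reviewer Assignment When Only Rankings Are Known

Claude

*Autonomous unpublished manuscript*

**Abstract.** Affinity scores are noisy, so an assignment that is fair under the estimated scores may be unfair under the true ones. We seek guarantees that hold for every score matrix consistent with each paper's ranking of the reviewers. Suppose that every paper needs $k$ distinct reviewers, reviewers have arbitrary load bounds, and some valid assignment exists. Without conflicts of interest, we prove that there is a lottery over valid assignments that is ordinally efficient and, for all consistent scores at once, envy-free in expectation and envy-free up to one reviewer in every outcome. This extends the guarantees of the probabilistic serial rule to reviewer assignment and course allocation, where that rule fails. With conflicts, the bounds hold up to an additive term that cannot be avoided in general. We also prove that, for strict rankings and every fixed $k\ge2$, finding an ordinally efficient and ordinally envy-free lottery is PPAD-complete. The case $k=1$ is known to be solvable in polynomial time.

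**Keywords:** Resource Allocation · Peer Review · Envy-Freeness · Random Assignment

## 1 Introduction

Large venues assign reviewers by optimizing affinity scores built from bids, text similarity and keywords. These scores are only proxies for review quality. Cousins, Payan and Zick [9] therefore replace the score matrix by an *uncertainty set* and maximize worst-case total welfare over it.

Total welfare does not protect an individual paper. A common safeguard is *envy-freeness up to one reviewer* (EF1): no paper should prefer another paper's reviewers once one of them is removed [20]. But EF1 under estimated scores inherits their errors. The slides accompanying [9] list the combination of fairness and robustness as future work.

We study uncertainty about calibration. Organizers may trust that one reviewer suits a paper better than another without knowing by how much. The uncertainty set then contains every score matrix that respects the rankings. Robust envy-freeness and robust efficiency over this set are the *stochastic dominance* (SD) notions of random assignment theory.

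That theory has a classical solution. In the probabilistic serial rule [3], all agents consume their favorite remaining object at the same speed. The result is SD-efficient and SD-envy-free, and it can be implemented by a lottery whose outcomes are all SD-EF1 [1]. The rule handles agents who need several objects [16], or objects that serve several agents [6]. Peer review has both features, and a paper cannot take the same reviewer twice. Course allocation has the same structure. Here the rule can leave one paper envying another by half of its reviewers (Example 4).

### 1.1 Our Contributions

We show that the guarantees of probabilistic serial can still be met exactly, but that meeting them becomes computationally hard. Throughout, we assume that a valid assignment exists.

**Existence (Theorem 9).** With equal demands and no conflicts, some lottery over valid assignments is SD-efficient and SD-envy-free, and all its outcomes are SD-efficient and SD-EF1. Rankings may contain ties. Every paper receives all its reviewers, and no load bound is exceeded.

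With conflicts, the envy bound for a paper $p$ toward a paper $q$ grows by the expected number of $p$'s reviewers who are conflicted with $q$, rounded up for individual outcomes. This term vanishes under a spare-capacity condition. Under that condition we also give weighted guarantees for unequal demands (Theorem 10).

**Complexity (Theorem 11).** For strict rankings, no conflicts and every fixed $k\ge 2$, it is PPAD-complete to find an SD-efficient and SD-envy-free fractional assignment. Hardness applies to every such assignment, including those our construction does not produce. Thus no polynomial-time rule achieves both properties unless all PPAD problems are solvable in polynomial time.

The existence proof gives each reviewer a *deadline* and lets papers postpone reviewers who will still be available later (Section 3). At market-clearing deadlines, a single rounding in deadline order respects every paper's ranking. All proofs are in the appendix.

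### 1.2 Related Work

Payan and Zick [20] adapt round robin to find EF1 assignments for known scores, but their algorithm may leave papers short of reviewers. The arXiv version conjectures that complete EF1 assignments need not exist. Without conflicts, Theorem 9 shows that they do whenever a complete assignment exists. Biswas and Barman [2] obtain EF1 under partition matroids, which capture distinctness but not the number of reviewers per paper. The question for general matroids is open [8]. Dang et al. [10] bound envy under inaccurate values in the unconstrained setting.

The closest work on our question is by Kawase, Sumita and Yokoi [15]. Under matroid constraints, they find SD-efficient and SD-envy-free lotteries for two agents or for identical rankings. They also show that none need exist for three agents under a common partition matroid. Our categories are copies of one reviewer, and this restores existence for any number of agents. We know of no earlier proof of this, even without the guarantee on outcomes. Market mechanisms for general preferences over bundles [4, 18] meet capacities only approximately.

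Several ingredients come from earlier work. Budish and Cantillon [5] analyze course drafts in a continuum economy through the times at which courses fill. They observe that students postpone unpopular courses, and they propose proxies that time the requests. Our deadlines build on this idea. The fixed-point argument follows the pseudo-market tradition [14], and we use the rounding theorem of Budish et al. [6]. Liu and Pycia [17] show that efficiency and envy-freeness pin down the allocation when enough rankings are present, and our reduction uses a local form of this effect. Tröbst and Vazirani [21] prove PPAD-hardness of envy-freeness with Pareto optimality for *cardinal* utilities.

## 2 Fair Reviewer Assignment under Uncertainty

There are $n$ papers $P$ and $m$ reviewers $R$. Paper $p$ needs $k_p\ge1$ distinct reviewers from the set $R_p$ of reviewers with whom it has no conflict. Reviewer $r$ accepts at most $u_r$ papers, where $u_r$ is a nonnegative integer. Let $K=\sum_p k_p$.

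For a matrix $X$, write $X_p(T)=\sum_{r\in T}X_{pr}$ and $\mathrm{load}_r(X)=\sum_pX_{pr}$. The *fractional assignments* are
$$\tilde{\mathcal A}=\{X\in[0,1]^{n\times m}: X_p(R_p)=X_p(R)=k_p\ \ \forall p,\quad \mathrm{load}_r(X)\le u_r\ \ \forall r\}.$$
The *valid assignments* $\mathcal A$ are the integral members of $\tilde{\mathcal A}$. We assume $\mathcal A\ne\emptyset$, and we identify a row $A_p$ with its set of reviewers.

Each paper has a ranking $\succeq_p$ of $R_p$, possibly with ties. Its *top sets* are the sets $\{r\in R_p:r\succeq_p s\}$ for $s\in R_p$.

**Definition 1 (Ordinal Uncertainty Set).** The set $\mathcal S$ contains all $S\in[0,1]^{n\times m}$ that vanish on conflicts and satisfy $S_{pr}\ge S_{ps}$ whenever $r\succeq_p s$.

**Definition 2 (Ordinal Fairness and Efficiency).** Below, $p$ and $q$ range over papers and $T$ over the top sets of $p$.

- $X\in\tilde{\mathcal A}$ is *SD-envy-free* if $X_p(T)\ge X_q(T)$ for all $p,q,T$.
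- $A\in\mathcal A$ is *SD-EF1* if $A_p(T)\ge A_q(T)-1$ for all $p,q,T$.
- $X\in\tilde{\mathcal A}$ is *SD-efficient* if no $X'\in\tilde{\mathcal A}$ has $X'_p(T)\ge X_p(T)$ for all $p,T$, with at least one strict inequality.

A lottery is SD-envy-free or SD-efficient if its mean is. Following [9], $\mathcal S$ is a $(\delta,\gamma)$ *uncertainty set* if the true matrix $S^*$ lies within $\mathcal L_1$ distance $\gamma$ of it with probability at least $1-\delta$.

**Proposition 3 (Ordinal Fairness Is Robust Fairness).** $X$ is SD-envy-free if and only if $S_p\cdot X_p\ge S_p\cdot X_q$ for all $p,q$ and all $S\in\mathcal S$. Likewise, $A$ is SD-EF1 if and only if, for all $p,q$ and all $S\in\mathcal S$,
$$e_{pq}(S):=S_p\cdot A_q-\max_{r\in A_q}S_{pr}-S_p\cdot A_p\le0 .$$
If $A$ is SD-EF1 and $\mathcal S$ is a $(\delta,\gamma)$ uncertainty set, then $\sum_p\max_q e_{pq}(S^*)_+\le\gamma$ with probability at least $1-\delta$.

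Here and below, $z_+=\max(z,0)$. The usual procedures do not achieve these guarantees.

**Example 4.** Two papers each need $k=2j$ reviewers. Reviewers $a_1,\dots,a_j$ accept two papers each. Reviewers $b_1,\dots,b_j$ and $d_1,\dots,d_j$ accept one each. Paper 1 ranks the groups in the order $a,b,d$, and paper 2 ranks them $b,a,d$.

Under probabilistic serial or round robin, paper 1 first takes the $a$'s while paper 2 takes the $b$'s. Paper 2 then takes the $a$'s, and paper 1 is left with the $d$'s. From its top set of $a$'s and $b$'s, paper 1 holds $k/2$ reviewers and paper 2 holds $k$.

Paper 1 spent its early turns on reviewers who were never going to run out. It should have competed for the $b$'s first.

## 3 Deadline Equilibria

### 3.1 Deadlines and Demand

Give each reviewer a *deadline* $\tau_r\in[-m,1]$, and let $E(t)=\{r:\tau_r\le t\}$. Papers normally consume reviewers during $[0,1]$. Negative deadlines reserve reviewers for papers that have no alternative.

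A *schedule* for paper $p$ is a continuous nondecreasing function $c_p$ on $[-m,1]$ with $c_p(t)=k_pt$ for $t\le0$ and $c_p(1)=k_p$. The main example is the *linear schedule* $c_p(t)=k_pt$.

Each paper gets just enough of a head start to complete its bundle. Let $\tau_{p,1}\le\dots\le\tau_{p,k_p}$ be the $k_p$ latest deadlines in $R_p$, and define
$$h_p=\max_{1\le j\le k_p}\big(j-c_p(\tau_{p,j})\big)\ge0,\qquad C_p(t)=\big(c_p(t)+h_p\big)_+ .$$
The *budget set* of $p$ is
$$\mathcal B_p(\tau)=\{y\in[0,1]^{R}: y(R_p)=y(R)=k_p,\quad y(E(t))\le C_p(t)\ \ \forall t\}.$$
It is nonempty, since it contains the $k_p$ reviewers of $R_p$ with the latest deadlines.

Let $\sigma_{pr}=(m+2)\,|\{s\in R_p:r\succeq_ps\}|$. The *demand* $D_p(\tau)$ is the set of maximizers of $\sum_{r\in R_p}(\sigma_{pr}+\tau_r)y_r$ over $\mathcal B_p(\tau)$. These coefficients follow the ranking and break its ties toward later deadlines.

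**Definition 5 (Deadline Equilibrium).** A pair $(\tau,X)$ is a *deadline equilibrium* if $X\in\tilde{\mathcal A}$, every row satisfies $X_p\in D_p(\tau)$, and $\tau_r=1$ whenever $\mathrm{load}_r(X)<u_r$.

**Lemma 6 (Shape of Demand).** Let $y\in D_p(\tau)$.

(a) If $y_s>0$, $y_r<1$ and $r\succeq_ps$, then $\tau_r\le\tau_s$. The inequality is strict if $r\succ_ps$.

(b) For every top set $T$ of $p$, either $y(T)=\min(|T|,k_p)$, or there is a $t$ such that
$$y(E(t))=C_p(t),\qquad y=0\text{ on }E(t)\setminus T,\qquad y=1\text{ on }T\setminus E(t).$$

(c) There is a deadline $t_p$ such that $y=1$ on $R_p\setminus E(t_p)$ and $y(E(t_p))=c_p(t_p)+h_p$.

**Theorem 7 (Existence and Efficiency).** For any schedules, a deadline equilibrium exists. In every deadline equilibrium, $X$ is SD-efficient.

### 3.2 Rounding

To keep its own bundle good, a paper would like to round in the order of its ranking. To limit envy, other papers need its bundle rounded in a common order. These requirements ordinarily conflict. Lemma 6(b) reconciles them: on the fractional entries of a paper's row, each top set agrees with a prefix of the deadline order.

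**Lemma 8 (Rounding by Deadlines).** Let $(\tau,X)$ be a deadline equilibrium. Then $X$ is the mean of a lottery over SD-efficient valid assignments with the following property. For every paper $p$ and top set $T$ of $p$, one of two cases holds.

(i) $X_p(T)=A_p(T)=\min(|T|,k_p)$ in every outcome $A$.

(ii) There are $t$ and an integer $\ell\ge0$ such that, for every paper $q$ and outcome $A$,
$$X_p(T)=C_p(t)+\ell,\qquad X_q(T)\le X_q(E(t))+\ell,$$
$$A_p(T)\ge\lfloor C_p(t)\rfloor+\ell,\qquad A_q(T)\le\lceil X_q(E(t))\rceil+\ell .$$

## 4 Fairness Guarantees

An instance has *spare capacity* if, for every paper $p$, the reviewers in $R_p$ have total capacity greater than $K$ even after any $k_p-1$ of them are removed. Our main theorem does not require this condition.

### 4.1 Equal Demands

**Theorem 9 (Robustly Fair and Efficient Lotteries).** Suppose $k_p=k$ for all $p$. There is a lottery over valid assignments, with mean $X$, that has the following properties. Write $\omega_{pq}=X_p(R\setminus R_q)$.

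1. The mean $X$ and every outcome are SD-efficient.
2. $X_q(T)\le X_p(T)+\omega_{pq}$ for all $p,q$ and all top sets $T$ of $p$.
3. $A_q(T)\le A_p(T)+1+\lceil\omega_{pq}\rceil$ for all such $p,q,T$ and every outcome $A$.

Without conflicts, $\omega_{pq}=0$, so the lottery is SD-envy-free and every outcome is SD-EF1. The same conclusion holds under any conflicts if the instance has spare capacity.

The term $\omega_{pq}$ is needed in general. Take $k$ good and $k$ bad reviewers, each of capacity one, and two papers $p$ and $q$. If $q$ conflicts with all the bad reviewers, then $p$ must receive them. When $T$ is the set of good reviewers, property 2 holds with equality.

### 4.2 Unequal Demands

For unequal demands, the FairSequence rule in the slides of [9] gives each turn to a paper with the smallest satisfied fraction of its demand, following [7]. Using this sequence as the schedule gives a robust weighted guarantee.

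**Theorem 10 (Weighted Guarantees).** Suppose the instance has spare capacity, and let $\theta_{pq}=\min(1,k_p/k_q)$. There is an SD-efficient lottery whose mean satisfies $X_p(T)\ge\theta_{pq}X_q(T)$. There is also an SD-efficient valid assignment with $A_p(T)\ge\theta_{pq}(A_q(T)-1)$. Both inequalities hold for all $p,q$ and all top sets $T$ of $p$.

The factor $\theta_{pq}$ cannot be replaced by $k_p/k_q$. Take two papers with $k_p=5$ and $k_q=2$ that share the same two favorite reviewers, each of capacity two. Efficiency gives both reviewers to both papers, but $2<\frac52(2-1)$.

## 5 The Complexity of Robust Fairness

Without conflicts, probabilistic serial finds an SD-efficient and SD-envy-free assignment in polynomial time if $k=1$ or if all $u_r=1$ [3, 6, 16]. Allowing two reviewers per paper together with larger loads makes the problem hard.

**Theorem 11 (PPAD-Completeness).** For equal demands and strict rankings, computing a lottery as in Theorem 9 is in PPAD. For every fixed $k\ge2$, finding any SD-efficient and SD-envy-free $X\in\tilde{\mathcal A}$ is PPAD-hard, even with strict rankings and no conflicts.

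Under probabilistic serial, the time at which a reviewer runs out depends only on earlier events. With postponement, a later deadline frees early turns and raises the demand for earlier reviewers. The reduction uses this feedback to simulate a network of threshold gates.

## 6 Conclusion

With equal demands and no conflicts, a venue that knows only rankings can be efficient, envy-free in expectation and EF1 in every outcome, for all consistent affinity scores. Computing such a lottery is PPAD-complete for strict rankings once papers need two reviewers.

Our efficiency guarantee is ordinal, and we do not claim to maximize total welfare. Our hardness proof concerns the mean of the lottery. It leaves open whether a single valid SD-EF1 assignment can be found in polynomial time.

## Appendix A: Proofs for Sections 2 and 3

**Proof of Proposition 3.** The possible rows $S_p$ are exactly the convex combinations of the zero vector and the indicators of $p$'s top sets. This gives the first equivalence. Taking $S_p$ to be an indicator also shows that $e_{pq}\le0$ on $\mathcal S$ implies SD-EF1.

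Conversely, let $A$ be SD-EF1. Let $g$ be a reviewer that $p$ ranks highest in $A_q\cap R_p$, or any member of $A_q$ if this set is empty. Every top set that meets $A_q$ contains $g$. So $A_q\setminus\{g\}$ has at most $A_p(T)$ members in each top set $T$, and hence $S_p\cdot(A_q\setminus\{g\})\le S_p\cdot A_p$ for all $S\in\mathcal S$.

Replacing $S_p$ by $S_p^*$ changes the difference of the two sides by at most $\|S_p-S^*_p\|_1$. Choose $S\in\mathcal S$ closest to $S^*$ and sum over $p$. ∎

**Proof of Lemma 6.** Since $C_p$ is nondecreasing, it suffices to impose the budget constraints at the finitely many deadlines. If $r\succ_ps$, then $\sigma_{pr}+\tau_r>\sigma_{ps}+\tau_s$, because deadlines differ by at most $m+1$.

(a) Suppose $\tau_r\ge\tau_s$. Every $E(t)$ that contains $r$ contains $s$, so moving a little mass from $s$ to $r$ is feasible. This increases the objective unless $r$ and $s$ are tied and $\tau_r=\tau_s$.

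(b) Suppose $y(T)<\min(|T|,k_p)$. Among reviewers $r\in T$ with $y_r<1$, choose one with the latest deadline. Some $s\notin T$ has $y_s>0$. Moving mass from $s$ to $r$ would increase the objective, so the constraint at some deadline at or after $\tau_r$ is tight. Let $t$ be the earliest such deadline. By the choice of $r$, we have $y=1$ on $T\setminus E(t)$.

Suppose some $s'\in E(t)\setminus T$ has $y_{s'}>0$, and move a little mass from $s'$ to $r$. The sums $y(E(t'))$ do not increase for $t'<\tau_r$. The constraints at deadlines in $[\tau_r,t)$ are slack. The sums for $t'\ge t$ are unchanged. The move is therefore feasible and increases the objective, a contradiction.

(c) Let $j$ attain the maximum defining $h_p$, and put $t_p=\tau_{p,j}$. Then $C_p(t_p)=c_p(t_p)+h_p=j$. At most $k_p-j$ reviewers of $R_p$ have later deadlines, and the budget constraint forces $y$ to put mass at least $k_p-j$ on them. So $y=1$ on these reviewers and $y(E(t_p))=j$. ∎

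**Proof of Theorem 7.** *A fixed point.* The budget constraints are equivalent to
$$y(U)\le C_p\Big(\max_{r\in U}\tau_r\Big)\quad\text{for all nonempty }U\subseteq R .$$
Order statistics are continuous, so $h_p$ and these right-hand sides are continuous in $\tau$. Thus $\mathcal B_p(\tau)$ is a nonempty polytope with a fixed constraint matrix and a continuous right-hand side. By Hoffman's error bound [13], it varies continuously with $\tau$. By Berge's maximum theorem, $D_p$ has a closed graph and nonempty convex values.

Apply Kakutani's theorem on $[-m,1]^R\times[0,1]^{n\times m}$ to the correspondence
$$(\tau,X)\mapsto\Big(\arg\max_{\tau'\in[-m,1]^R}\sum_r\tau'_r\,(u_r-\mathrm{load}_r(X))\Big)\times\prod_pD_p(\tau).$$
At a fixed point, $X_p\in D_p(\tau)$ for every $p$. Underloaded reviewers have deadline $1$, and overloaded reviewers have deadline $-m$.

*No reviewer is overloaded.* Suppose one is. The other $m-1$ deadlines miss one of the $m$ open intervals $(-m,-m+1),\dots,(-1,0)$. Call it $(t_0,t_0+1)$ and let $Z=E(t_0)$. For each paper, take $t_p$ from Lemma 6(c).

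- If $t_p\le t_0$, then $X_p=1$ on $R_p\setminus Z$, so $X_p(Z)=k_p-|R_p\setminus Z|$.
- If $t_p\ge t_0+1$, then $c_p(t_p)-c_p(t_0)\ge k_p$ and $c_p(t_p)+h_p\le k_p$. Hence $C_p(t_0)=0$ and $X_p(Z)=0$.

In both cases $X_p(Z)\le A_p(Z)$ for every $A\in\mathcal A$. Since $\mathcal A\neq\emptyset$, the total load on $Z$ is at most $\sum_{r\in Z}u_r$. But $Z$ contains an overloaded reviewer and no underloaded one, a contradiction. So $(\tau,X)$ is a deadline equilibrium.

*Efficiency.* Let $(\tau,X)$ be any deadline equilibrium, and suppose $X'$ violates its SD-efficiency. For each $p$, the losses $(X_p-X'_p)_+$ and the gains $(X'_p-X_p)_+$ have equal total mass. Every top set contains at least as much gain as loss.

List both in the order of $\succeq_p$ and pair off their mass. This writes $X'_p-X_p$ as a sum of transfers from $s$ to $r$ with $r\succeq_ps$, $X_{ps}>0$ and $X_{pr}<1$. For at least one paper, some transfer has $r\succ_ps$. Lemma 6(a) gives
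$$\sum_r\tau_r\big(\mathrm{load}_r(X')-\mathrm{load}_r(X)\big)<0 .$$
Both assignments have total load $K$, so the left side equals $\sum_r(1-\tau_r)(\mathrm{load}_r(X)-\mathrm{load}_r(X'))$. Each term is nonnegative, because $\mathrm{load}_r(X)=u_r$ whenever $\tau_r<1$. This is a contradiction. ∎

**Proof of Lemma 8.** We use the following theorem of [6]. Given two laminar families of sets of entries of a matrix, the matrix is a convex combination of integer matrices in which the sum over each of these sets is rounded to its floor or ceiling. For rational input, the combination can be found in polynomial time.

Let the first family consist of the single entries and the sets $\{q\}\times E(t)$, which include the whole rows. Let the second consist of the columns. Every outcome $A$ is valid, agrees with $X$ on its integral entries, and rounds each $X_q(E(t))$ up or down. Every outcome is also SD-efficient, since replacing it by a dominating assignment in the convex combination would dominate $X$.

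Now apply Lemma 6(b). If $X_p(T)=\min(|T|,k_p)$, every outcome attains this maximum possible value, giving (i).

Otherwise take $t$ from that lemma and put $\ell=|T\setminus E(t)|$. Then $X_p(T)=C_p(t)+\ell$ and $A_p(T)=A_p(E(t))+\ell\ge\lfloor C_p(t)\rfloor+\ell$. Every paper holds at most $\ell$ from $T\setminus E(t)$, which gives the bounds for $q$. ∎

## Appendix B: Proofs for Section 4

We first note that **under spare capacity, all head starts vanish at equilibrium**. If fewer than $k_p$ reviewers of $R_p$ were underloaded, the others would carry total load greater than $K$. So at least $k_p$ reviewers of $R_p$ have deadline $1$, and $h_p=0$.

**Proof of Theorem 9.** Take an equilibrium for the linear schedule, and the lottery of Lemma 8. Property 1 follows from Theorem 7 and Lemma 8. We claim that
$$X_q(E(t))\le C_p(t)+\omega_{pq}\quad\text{for all }p,q,t.\tag{1}$$

Take $t_q$ from Lemma 6(c). For $t\ge t_q$, paper $q$ holds all of $R_q\setminus E(t)$, so
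$$X_q(E(t))=k-|R_q\setminus E(t)|\le k-X_p(R_q\setminus E(t))\le X_p(E(t))+\omega_{pq}\le C_p(t)+\omega_{pq}.$$
In particular, $kt_q+h_q\le C_p(t_q)+\omega_{pq}$. For $t<t_q$, the function $C_p$ has slope at most $k$, so
$$kt+h_q\le C_p(t_q)-k(t_q-t)+\omega_{pq}\le C_p(t)+\omega_{pq}.$$
Since $X_q(E(t))\le(kt+h_q)_+$, this proves (1).

Fix $p$ and a top set $T$. In case (i) of Lemma 8, no paper holds more of $T$ than $p$ does. In case (ii), inequality (1) gives property 2. It also gives property 3, because
$$\lceil C_p(t)+\omega_{pq}\rceil\le\lfloor C_p(t)\rfloor+1+\lceil\omega_{pq}\rceil .$$
Under spare capacity, $C_q=C_p$. Then (1) and both properties hold with $0$ in place of $\omega_{pq}$. ∎

**Proof of Theorem 10.** Write $\theta=\theta_{pq}$, and note that $C_p=(c_p)_+$ at equilibrium. In case (i) of Lemma 8 both claims hold, since $\theta\min(|T|,k_q)\le\min(|T|,k_p)$. It remains to treat case (ii).

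For the lottery, use linear schedules. Then
$$X_p(T)=k_pt_++\ell\ge\theta(k_qt_++\ell)\ge\theta X_q(T).$$

For the single assignment, form a sequence of $K$ turns, each given to a paper with the smallest fraction of its $k_p$ turns so far. Let $N_p(j)$ count the turns of $p$ among the first $j$, so that $N_p(K)=k_p$. Considering $q$'s most recent turn, if there is one, shows that
$$N_p(j)\ge\theta\,(N_q(j)-1)\quad\text{for all }j.$$

Set $c_p(j/K)=N_p(j)$ and interpolate linearly. Take any outcome $A$ of the resulting lottery, and let $p\neq q$. For $t\in(j/K,(j+1)/K)$, use the displayed inequality at $j+1$ if turn $j+1$ belongs to $q$, and at $j$ otherwise. This gives
$$\lfloor C_p(t)\rfloor\ge\theta(\lceil C_q(t)\rceil-1).$$
The same bound is immediate for $t=j/K$ and for $t<0$. Hence
$$A_p(T)\ge\theta(\lceil C_q(t)\rceil-1)+\ell\ge\theta(A_q(T)-1).\qquad∎$$

## Appendix C: Proof of Theorem 11

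### C.1 Membership

Use linear schedules. For a top set $T$ of $p$, let $\tau^{(j)}$ be the $j$-th earliest deadline in $T$. Every $y\in D_p(\tau)$ satisfies
$$y(T)=\min\Big\{k,\ |T|,\ \min_{1\le j\le|T|}\big(C_p(\tau^{(j)})+|T|-j\big)\Big\}.$$
Indeed, the budget constraints give "$\le$", and Lemma 6(b) gives equality.

For strict rankings, differences of these values determine a unique demand $X(\tau)$. Using sorting networks, $X(\tau)$ is computed by a polynomial-size circuit with gates $+,-,\min,\max$ and multiplication by rational constants. The same is true of the map
$$F(\tau)_r=\min\{1,\max\{-m,\ \tau_r+u_r-\mathrm{load}_r(X(\tau))\}\}.$$

Finding an exact rational fixed point of such a map from a cube to itself is in PPAD [12]. At a fixed point, underloaded reviewers have deadline $1$ and overloaded reviewers have deadline $-m$. The proof of Theorem 7 shows that this is a deadline equilibrium. The rounding in Lemma 8 takes polynomial time.

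### C.2 Hardness

We reduce from *threshold games* [19, 11]. There is a constant $\varepsilon\in(0,1/2)$ for which the following problem is PPAD-hard. Given a loopless directed graph on a vertex set $V$, find $y\in[0,1]^V$ such that, for every $v$,
$$\sum_{w\to v}y_w>\tfrac12+\varepsilon\ \Rightarrow\ y_v\le\varepsilon,\qquad\sum_{w\to v}y_w<\tfrac12-\varepsilon\ \Rightarrow\ y_v\ge1-\varepsilon .$$
We may assume that every vertex has an in-neighbor. Otherwise, set a source to $1$ and its out-neighbors to $0$, delete them all, and repeat.

**Construction.** Let $\nu=|V|$ and
$$\lambda=\lceil\nu/\varepsilon\rceil,\qquad G=3\lambda,\qquad b=\frac1{8(G+1)},\qquad L=\frac\lambda b,\qquad M=\frac{2\nu L}b .$$
The integers $L$ and $M$ are polynomially bounded, and $M$ is even.

There are reviewers $e_v,f_v$ for each vertex, and fallback reviewers $d_1,\dots,d_k$. Each paper ranks a short *list* first, then the fallback reviewers, then the rest in a fixed order.

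| Type | Number of papers | List |
|---|---|---|
| $I_{wv}$, for each arc $w\to v$ | $L$ | $e_w,\ f_v,\ e_v$ |
| $J_{wv}$, for each arc $w\to v$ | $1$ | $e_v,\ f_v,\ e_w$ |
| $O_v$, for each vertex $v$ | $GM$ | $f_v,\ e_v$ |

So far, at most $2\nu L=bM$ papers list $e_v$ first, and at most $bM$ list it third. Add papers with the one-element list $(e_v)$ until exactly $M$ papers list it first.

Reviewer $e_v$ has capacity $M/2$. The capacity of $f_v$ is the number of papers listing it, minus $\lambda$. Each fallback reviewer has capacity $n$, so a valid assignment exists.

Let $X$ be SD-efficient and SD-envy-free. We use three direct consequences.

- **(E)** Two papers that share a top set hold equal amounts of it. In particular, papers of one type have equal rows.
- **(W)** If $X_{ps}>0$, $X_{pr}<1$ and $r\succ_ps$, then $r$ is fully loaded.
- **(S)** We cannot have $r\succ_ps$ and $s\succ_qr$ together with $X_{ps},X_{qr}>0$ and $X_{pr},X_{qs}<1$. Otherwise $p$ and $q$ could trade.

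By (W), papers hold only listed and fallback reviewers.

**Step 1: the reviewers $e_v$.** Let $\alpha_v=\max_pX_{p,e_v}$. By envy-freeness, the $M$ papers listing $e_v$ first each hold $\alpha_v$ of it. So $\alpha_v\le1/2$, and $e_v$ is fully loaded by (W).

Let $s_v\le\alpha_v$ be the amount of $e_v$ held by an $O_v$ paper. Dividing the load of $e_v$ by $M$ gives
$$\alpha_v+Gs_v=\tfrac12-\eta_v,\qquad0\le\eta_v\le b,$$
where $\eta_v$ accounts for papers listing $e_v$ third. Since $\frac12=4b(G+1)$, we obtain
$$s_v\le4b,\qquad\alpha_v\ge3b,\qquad\alpha_v-4b\ge G(4b-s_v)-b.\tag{2}$$

**Step 2: the reviewers $f_v$.** Fix $v$. Some paper listing $f_v$ holds less than $1$ of it. That paper holds less than $3/2<k$ of the reviewers it ranks at or above $f_v$. By (W), $f_v$ is fully loaded. Hence the shortfalls $1-X_{p,f_v}$ of the papers listing it sum to $\lambda$.

Introduce the following amounts.

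- An $O_v$ paper holds $\beta$ of $f_v$.
- An $I_{wv}$ paper holds $1-\delta_w$ of $f_v$ and $z_w$ of $e_v$.
- The $J_{wv}$ paper holds $z'_w$ of $e_w$.

The total shortfall gives $\beta\ge1-\lambda/(GM)>1/2$ and $\delta_w\le\lambda/L=b$. By (E) applied to $\{e_v,f_v\}$, the $J_{wv}$ paper holds $\beta+s_v-\alpha_v>0$ of $f_v$. Applying (E) to $\{e_w,f_v,e_v\}$ gives
$$\alpha_w+1-\delta_w+z_w=\beta+s_v+z'_w.\tag{3}$$

Both $I_{wv}$ and $J_{wv}$ hold a positive amount of $f_v$, and each holds less than $1$ of its first choice. So (S) gives
$$\delta_w>0\Rightarrow z_w=0,\qquad\beta+s_v-\alpha_v<1\Rightarrow z'_w=0,\qquad\beta<1\Rightarrow s_v=0.\tag{4}$$
The first two implications compare $I_{wv}$ with $J_{wv}$. The third compares $O_v$ with $J_{wv}$.

Suppose $\beta<1$, and take any in-neighbor $w$. By (4), $s_v=0$ and $z'_w=0$. Then (3) gives $\delta_w>\alpha_w\ge3b$, contradicting $\delta_w\le b$. Hence $\beta=1$.

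Equation (3) now reads $\delta_w=\alpha_w-s_v+z_w-z'_w$. Together with (4), this yields
$$\delta_w\le(\alpha_w-s_v)_+,\quad\text{with equality if }s_v<\alpha_v.\tag{5}$$
The $O_v$ papers have no shortfall, and the $J_{wv}$ papers have total shortfall at most $\nu$. Since $\nu/L\le\varepsilon b$,
$$(1-\varepsilon)b\le\sum_{w\to v}\delta_w\le b.\tag{6}$$

**Step 3: reading off a solution.** Define
$$y_v=\min\Big\{1,\ \frac{(\alpha_v-4b)_+}{2b}\Big\}.$$

Suppose $\sum_{w\to v}y_w>\frac12+\varepsilon$. Then $\sum_{w\to v}(\alpha_w-4b)_+>b$. If $s_v<\alpha_v$, then (5) and $s_v\le4b$ give $\sum_{w\to v}\delta_w>b$, contradicting (6). So $\alpha_v=s_v\le4b$ and $y_v=0$.

Suppose instead that $\sum_{w\to v}y_w<\frac12-\varepsilon$. No $y_w$ in this sum equals $1$, so $\sum_{w\to v}(\alpha_w-4b)_+<(1-2\varepsilon)b$. By (5), (6) and $s_v\le 4b$,
$$(1-\varepsilon)b\le\sum_{w\to v}(\alpha_w-s_v)_+\le(1-2\varepsilon)b+\nu(4b-s_v).$$
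Thus $4b-s_v\ge\varepsilon b/\nu$. Since $G\ge3\nu/\varepsilon$, inequality (2) gives $\alpha_v-4b\ge2b$, so $y_v=1$.

Therefore $y$ solves the threshold game, and it is computed from $X$ in polynomial time. ∎
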